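# A Short Proof of the Local Maximum Principle with Mixed and Pure State Constraints under an Inward Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the local maximum principle for smooth optimal control problems with fixed endpoints, a convex control set, pure state inequalities, and mixed inequalities satisfying an inward condition. The hypotheses are weaker than those of Bosch and Gómez. The proof consists in showing that one convex cone is not dense when the mixed constraint is measured in the $L_1$ norm. A single separation then gives all the multipliers, and that of the mixed constraint is a bounded function from the start. The statement printed by Bosch and Gómez needs four corrections, which two examples show to be unavoidable.

**Keywords:** Optimal control, Mixed constraints, State constraints, Bounded multipliers, Local maximum principle.

## 1 Introduction

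A mixed constraint $g(x(t),u(t),t)\le 0$ takes values in $L_\infty$, so a general multiplier rule assigns to it an element of $(L_\infty)'$, which need not be a function. Bosch and Gómez [3, Theorem 6] obtained a local maximum principle in which this multiplier is a bounded function, for problems that also have pure state constraints and a convex control set.

The proofs of such results that we know follow two main routes. The first applies an abstract multiplier rule and then regularizes the functional in $(L_\infty)'$. In [3] the rule comes from Lyusternik's theorem, a Farkas lemma and the Dubovitskii–Milyutin lemma. The regularization, after Colonius [5], uses measurable selection and simple functions. Bonnans, Dupuis and Pfeiffer [2] and Dmitruk [6] also work in these two stages. The second route reduces the problem to a nonsmooth maximum principle already available (see [1], [4]). Several of these papers prove more than the local principle, and our comparison concerns only that principle.

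In this paper the regularization stage disappears, and a short direct argument replaces the abstract theory. An error in the linearized mixed constraint that is small in $L_1$ can be removed by a control variation that is small in $L_1$. Such a variation has a uniformly small effect on everything else. We may therefore separate in the $L_1$ norm, whose dual is $L_\infty$.

The tools are the implicit function theorem, the separation of a point from a closed convex set, the duals of $L_1$ and $\mathcal C$, Fubini's theorem and Gronwall's inequality. There is no measurable selection theorem, no sequence of approximate multipliers, and no separate abnormal case. The controllability and rank assumptions of [3] are not needed, nor is an interior point of the control set.

Some ingredients are borrowed. Meeting an endpoint condition with $n+1$ variations is classical (see Hestenes [8] and Neustadt [9]). The inward condition is that of [2], adapted to a control set. Lemma 4 is a primal counterpart of the $L_1$ estimates for multipliers in [2], [3] and [5]. The space $(L_\infty)'$ has also been avoided by other means: approximate separation followed by a limit, due to Dubovitskii and Milyutin (see [7]), and duality in quadratic problems [10]. Our contribution is the non-density argument of Section 3, which gives existence and boundedness of the multiplier together.

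Read literally, Theorem 6 of [3] is false. The corrections concern a sign, the supports of the multipliers, the continuity of the adjoint function and the nontriviality condition. Theorem 3 below is the corrected statement, and Section 5 shows that each change is forced.

## 2 A multiplier theorem with two norms

Let $\mathcal U$ be a convex subset of a Banach space $X$. Let $Z$ be a normed space, ordered by a convex cone, with an element $\mathbf 1\ge0$ such that $z\le\|z\|\mathbf 1$ for all $z\in Z$. Let $\Phi$ and $E$ be continuously Fréchet differentiable maps from a neighborhood of $u_0\in\mathcal U$ in $X$ into $Z$ and $\mathbb R^n$ respectively, with
$$\Phi(u_0)\le0,\qquad E(u_0)=0 .$$
We call $u_0$ *extremal* if some neighborhood of $u_0$ contains no $u\in\mathcal U$ such that $E(u)=0$ and $\Phi(u)\le-\varepsilon\mathbf 1$ for some $\varepsilon>0$.

The variations form the convex cone
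$$\mathcal D=\{s\,(1,u-u_0)\mid s>0,\ u\in\mathcal U\}\subset\mathbb R\times X .$$
If $(s,v)\in\mathcal D$ and $s\le1$, then $u_0+v\in\mathcal U$. For $d=(s,v)$ define the linear maps
$$Ad=s\,\Phi(u_0)+D\Phi(u_0)v,\qquad Bd=DE(u_0)v .$$

**Theorem 1 (Multiplier rule):** Let $u_0$ be extremal and let $\|\cdot\|_*$ be a second norm on $Z$. Suppose there is a constant $M$ such that, for each $z\in Z$, some $d\in\mathcal D$ satisfies
$$z+Ad\le M\|z\|_*\mathbf 1,\qquad |Bd|\le M\|z\|_* . \tag{1}$$
Then there are a $\|\cdot\|_*$-continuous linear functional $\ell\ge0$ on $Z$ and a row vector $\lambda\in\mathbb R^n$, not both zero, such that $\ell(\Phi(u_0))=0$ and
$$\ell\big(D\Phi(u_0)v\big)+\lambda\,DE(u_0)v\ge0\qquad\text{for all } v\in\mathcal U-u_0. \tag{2}$$

The order cone need not have interior points for $\|\cdot\|_*$. This is what allows us to use the $L_1$ norm.

## 3 Proof of the multiplier theorem

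We claim that the convex cone
$$K=\{(Ad+z,\ Bd)\mid d\in\mathcal D,\ z\ge0\}$$
is not dense in $(Z,\|\cdot\|_*)\times\mathbb R^n$. Suppose that it is.

Given $e\in\mathbb R^n$ and $\varepsilon>0$, approximate $(-2\cdot\mathbf 1,e)$ by a point of $K$. This gives $d\in\mathcal D$ and $z\in Z$ with
$$Ad\le-2\cdot\mathbf 1+z,\qquad \|z\|_*<\varepsilon,\qquad |Bd-e|<\varepsilon .$$
Let $d'$ correspond to $z$ in (1). Then
$$A(d+d')\le(-2+M\varepsilon)\mathbf 1,\qquad |B(d+d')-e|\le(1+M)\varepsilon .$$
So the convex set $\{Bd\mid d\in\mathcal D,\ Ad\le-\mathbf 1\}$ is dense in $\mathbb R^n$, and hence equal to $\mathbb R^n$.

We can thus choose $d_i=(s_i,v_i)\in\mathcal D$, $i=0,\dots,n$, with $Ad_i\le-\mathbf 1$, such that $Bd_1,\dots,Bd_n$ is the standard basis and $Bd_0=-(Bd_1+\dots+Bd_n)$. By the implicit function theorem in $\mathbb R^n$, the equation
$$E\Big(u_0+\varepsilon v_0+\sum_{i=1}^n a_iv_i\Big)=0$$
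has a solution $a_i=\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$. Put $d=(s,v)=\varepsilon d_0+\sum a_id_i$, which is $O(\varepsilon)$. For small $\varepsilon>0$ the $a_i$ are positive, so $d\in\mathcal D$ and $Ad\le-\varepsilon\mathbf 1$, and also $s\le1$. Therefore $u_0+v\in\mathcal U$, $E(u_0+v)=0$ and
$$\Phi(u_0+v)=(1-s)\Phi(u_0)+Ad+o(\varepsilon)\le-\tfrac{\varepsilon}{2}\mathbf 1,$$
where the remainder is measured in the original norm of $Z$. This contradicts extremality and proves the claim.

Separating a point from the closure of the cone $K$, we obtain a nonzero pair $(\ell,\lambda)$, with $\ell$ continuous for $\|\cdot\|_*$, such that
$$\ell(Ad+z)+\lambda Bd\ge0\qquad\text{for all } d\in\mathcal D,\ z\ge0 .$$
The choice $d=(1,0)$ gives $\ell\ge0$ and $\ell(\Phi(u_0))\ge0$, hence $\ell(\Phi(u_0))=0$. The choice $d=(1,v)$, $z=0$ now gives (2). ■

## 4 Optimal control problem with mixed and pure state constraints

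On $I=[t_0,t_1]$ we study the problem
$$\begin{array}{ll}
\min & F(x,u)=\displaystyle\int_I f(x,u,t)\,dt\\[2mm]
\text{s.t.} & \dot x=h(x,u,t)\ \text{ a.e.},\qquad x(t_0)=\bar x_0,\quad x(t_1)=\bar x_1,\\
& g(x(t),u(t),t)\le0\ \text{ a.e.},\\
& q(x(t),t)\le0\ \text{ for all } t\in I,\\
& u\in\mathcal U=\{u\in L_\infty(I,\mathbb R^m)\mid u(t)\in U\text{ a.e.}\}.
\end{array}\tag{3}$$
Here $x:I\to\mathbb R^n$ is Lipschitz and $U\subset\mathbb R^m$ is convex. The functions $f,h,g,q$ take values in $\mathbb R,\mathbb R^n,\mathbb R^p,\mathbb R^r$. They and their first derivatives in $(x,u)$ are continuous. As in [3], local minima refer to the norm $\|x\|_\infty+\|u\|_\infty$.

Fix a feasible pair $(x_0,u_0)$. Functions written without arguments, or with $t$ alone, are evaluated along this pair. Vector inequalities are componentwise, $|\cdot|$ is the maximum norm, $\mathbf 1_p=(1,\dots,1)^{\mathrm T}$, and multipliers are rows. We also fix a dense sequence $(\omega_k)$ in $U$.

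Our only further assumption is the *inward condition*: there are $w\in\mathcal U-u_0$ and $\delta>0$ with
$$g+g_uw\le-\delta\mathbf 1_p\quad\text{a.e.} \tag{4}$$
In [3] the set $U$ is compact, and it is assumed that some neighborhood $\mathcal V$ of $0\in\mathbb R^p$ satisfies
$$\mathcal V\subset g_u(t)\,(U-u_0(t))\quad\text{a.e.} \tag{5}$$

**Lemma 2:** If $U$ is bounded, then (5) implies (4).

**Proof.** Take $\delta>0$ with $-2\delta\mathbf 1_p\in\mathcal V$. For almost every $t$, (5) and density give an index $k$ with $g_u(t)(\omega_k-u_0(t))\le-\delta\mathbf 1_p$. The least such index $k(t)$ is measurable. Since $g\le0$, the bounded function $w(t)=\omega_{k(t)}-u_0(t)$ satisfies (4). ■

Define the Hamiltonian
$$\mathcal H(x,\psi,\rho,u,t)=\psi\,h(x,u,t)-\rho\,g(x,u,t)-\lambda_0f(x,u,t).$$

**Theorem 3 (Local maximum principle):** Let $(x_0,u_0)$ be a local minimum of (3) satisfying (4), as is the case when $U$ is compact and (5) holds. Then there exist $\lambda_0\ge0$, $\lambda\in\mathbb R^n$, a function $\rho\in L_\infty(I,\mathbb R^p)$ with $\rho\ge0$, finite nonnegative Borel measures $\eta=(\eta_1,\dots,\eta_r)$ on $I$, and a function $\psi:I\to\mathbb R^n$ of bounded variation, such that
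$$(\lambda_0,\lambda,\eta)\ne0, \tag{6}$$
$$\rho_ig_i=0\ \text{ a.e.},\qquad \operatorname{supp}\eta_j\subset\{t\mid q_j(t)=0\}\qquad\text{for all } i,j, \tag{7}$$
$$\psi(t)=-\lambda+\int_t^{t_1}\mathcal H_x\,d\tau-\int_{[t,t_1]}d\eta\;q_x\qquad\text{for all } t\in I, \tag{8}$$
$$\mathcal H_u(t)\,(\omega-u_0(t))\le0\qquad\text{for a.e. } t \text{ and all }\omega\in U. \tag{9}$$
The function $\psi$ is continuous outside the atoms of $\eta$. If no pure state constraint is ever active, then $\psi$ is Lipschitz and $(\lambda_0,\lambda)\neq0$.

**Proof.** The derivatives of the data are uniformly continuous on compact sets, so substitution into $f,h,g,q$ is continuously Fréchet differentiable for the supremum norms. Consider the map
$$(x,u)\mapsto x-\bar x_0-\int_{t_0}^{\,\cdot}h(x,u,\tau)\,d\tau$$
from $\mathcal C\times L_\infty$ to $\mathcal C$. Its derivative in $x$ is the identity minus a Volterra operator with bounded kernel, and is invertible by the Neumann series. By the implicit function theorem, each $u$ near $u_0$ has a trajectory $x_u$ starting at $\bar x_0$, and $u\mapsto x_u$ is continuously differentiable. Its derivative at $u_0$ sends $v$ to the solution $y$ of
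$$\dot y=h_xy+h_uv,\qquad y(t_0)=0. \tag{10}$$
Gronwall's inequality gives $\|y\|_\infty\le C\|v\|_1$, with $C$ independent of $v$.

Take $X=L_\infty(I,\mathbb R^m)$ and $Z=\mathbb R\times L_\infty(I,\mathbb R^p)\times\mathcal C(I,\mathbb R^r)$. Give $Z$ the supremum norm and the usual order, and let $\mathbf 1$ have all components equal to one. Put
$$\Phi(u)=\big(F(x_u,u)-F(x_0,u_0),\ g(x_u,u,\cdot),\ q(x_u,\cdot)\big),\qquad E(u)=x_u(t_1)-\bar x_1 .$$
Local minimality makes $u_0$ extremal. With $y$ as in (10),
$$A(s,v)=\Big(\int_I(f_xy+f_uv)\,dt,\ \ sg+g_xy+g_uv,\ \ sq+q_xy\Big),\qquad B(s,v)=y(t_1).$$
As the second norm we choose
$$\|(a,b,c)\|_*=|a|+\|b\|_1+\|c\|_\infty .$$

**Lemma 4:** Under (4), this norm satisfies condition (1).

**Proof.** Given $z=(a,b,c)$, put
$$\alpha(t)=|b(t)|/\delta,\qquad v=\alpha w,\qquad s=1+\|\alpha\|_\infty .$$
Since $0\le\alpha/s\le1$ and $U$ is convex, $(s,v)\in\mathcal D$. From $g\le0$ and (4),
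$$b+sg+g_uv\le b+\alpha\,(g+g_uw)\le b-|b|\mathbf 1_p\le0 .$$
As also $sq\le0$, we get
$$z+A(s,v)\le\Big(a+\int_I(f_xy+f_uv)\,dt,\ \ g_xy,\ \ c+q_xy\Big).$$
Now $\|v\|_1\le\delta^{-1}\|w\|_\infty\|b\|_1$ and $\|y\|_\infty\le C\|v\|_1$. Hence both the supremum norm of the right side and $|y(t_1)|$ are at most $M\|z\|_*$, with $M$ independent of $z$. ■

Theorem 1 now provides $(\ell,\lambda)$. Being continuous for $\|\cdot\|_*$, the functional $\ell$ extends continuously to $\mathbb R\times L_1\times\mathcal C$. The Riesz representation theorems give
$$\ell(a,b,c)=\lambda_0a+\int_I\rho\,b\,dt+\int_I d\eta\;c,\qquad \rho\in L_\infty .$$
Since $\ell\ge0$, the multipliers $\lambda_0,\rho,\eta$ are nonnegative. The equality $\ell(\Phi(u_0))=0$ reads $\int\rho g\,dt+\int d\eta\,q=0$. Every term is nonpositive and $q$ is continuous, so (7) follows.

Equation (8) is a linear Volterra equation for $\psi$ with bounded kernel and bounded free term, so it has a unique bounded solution. Its first integral is Lipschitz in $t$. Its second has bounded variation and is continuous outside the atoms of $\eta$. This gives the stated regularity of $\psi$.

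Let $v\in\mathcal U-u_0$ and let $y$ solve (10). Multiply (8) by $\dot y$ and integrate. By Fubini's theorem,
$$\int_I\psi\,(h_xy+h_uv)\,dt=-\lambda y(t_1)+\int_I(\psi h_x-\rho g_x-\lambda_0f_x)\,y\,dt-\int_I d\eta\;q_xy .$$
The terms $\psi h_xy$ cancel, and the remaining identity turns (2) into
$$\int_I\mathcal H_u\,v\,dt\le0 .$$
Take $v=\omega_k-u_0$ on the set where $\mathcal H_u\,(\omega_k-u_0)>0$, and $v=0$ elsewhere. That set must be null for every $k$, and the density of $(\omega_k)$ gives (9).

Finally, suppose that $\lambda_0$, $\lambda$ and $\eta$ all vanish. By (4), (7), and (9) with $\omega=u_0(t)+w(t)$,
$$\delta|\rho|\le-\rho\,(g+g_uw)=-\rho g_uw\le-\psi h_uw\quad\text{a.e.}$$
Then (8) gives $|\psi(t)|\le C'\int_t^{t_1}|\psi|\,d\tau$. So $\psi=0$ by Gronwall's inequality, and hence $\rho=0$. This contradicts $(\ell,\lambda)\ne0$ and proves (6). If no pure state constraint is ever active, then $\eta=0$ by (7), and the last assertion follows from (6) and (8). ■

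## 5 The corrections to the statement

Besides (5), Theorem 6 of [3] assumes that $U$ is compact with nonempty interior, that (10) is controllable, and that $g_u$ and $q_x$ have full row rank. Its printed conclusion differs from Theorem 3 in four respects:

1. It asserts $(\lambda_0,\lambda)\ne0$ in place of (6).
2. It asserts that $\psi$ is continuous everywhere.
3. It places $\rho$ and $\eta$ on the sets where the whole vectors $g$ and $q$ vanish. For scalar constraints this agrees with (7).
4. Its Hamiltonian contains $+\rho g$ with $\rho\ge0$. This is a misprint, since equation (39) of [3] has our sign.

None of these can be kept. Both examples below satisfy all the hypotheses of [3].

**Example 5:** Let $I=[-1,1]$, $U=[-1,1]^2$, $x(-1)=-\frac12$, $x(1)=0$, and
$$f=\sqrt{\max(-t,0)}\;u_1,\qquad h=|t|\,u_1,\qquad g=u_2-2,\qquad q=-x-t^2 .$$
The constraint $x(0)\ge0$ forces $u_1=1$ a.e. on $[-1,0]$, so all feasible pairs have the same cost. One minimum is given by $u_0=(1,0)$, $x_0=-t^2/2$ for $t\le0$, and $u_0=(0,0)$, $x_0=0$ for $t>0$.

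By (7), $\rho=0$ and $\eta$ is a mass $\gamma\ge0$ at $t=0$. By (8), $\psi=\gamma-\lambda$ for $t\le0$ and $\psi=-\lambda$ for $t>0$. On $(0,1]$, condition (9) gives $\lambda=0$. On $[-1,0)$ it gives $\gamma|t|\ge\lambda_0\sqrt{|t|}$ a.e., so $\lambda_0=0$. Thus $(\lambda_0,\lambda)$ always vanishes, and $\psi$ jumps unless every multiplier is zero. This rules out items 1 and 2.

Now add a second state with $\dot\xi=u_2$, $\xi(\pm1)=0$, and the inactive constraint $\xi-1\le0$. The hypotheses still hold, and the new multipliers vanish by (7)–(9). So $\gamma>0$ is still required, although the vector $q$ is never zero. This rules out item 3 for $\eta$.

**Example 6:** Let $I=[0,1]$, $U=[-1,1]^3$, $x(0)=x(1)=0$, and
$$f=-u_2,\qquad h=u_1,\qquad g=(u_2,\ u_3-2)^{\mathrm T},\qquad q=x-1 .$$
The zero pair is a minimum. Conditions (7)–(9) give $\eta=0$, $\psi=-\lambda=0$ and $\rho=(\lambda_0,0)$. Nontrivial multipliers therefore have $\rho\ne0$, although the vector $g$ is never zero. This rules out item 3 for $\rho$. With the sign of item 4 we would get $\rho_1=-\lambda_0$, and every multiplier would vanish.

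## References

[1] Boccia, A., M. d. R. de Pinho and R. B. Vinter, Optimal control problems with mixed and pure state constraints. SIAM J. Control Optim. 54 (2016).

[2] Bonnans, J. F., X. Dupuis and L. Pfeiffer, Second-order necessary conditions in Pontryagin form for optimal control problems. SIAM J. Control Optim. 52 (2014); Inria Research Report RR-8306.

[3] Bosch, P. and J. A. Gómez, A Proof of Local Maximum Principle for Optimal Control Problems with Mixed State Constraints. ICIMAF, Havana.

[4] Clarke, F. and M. d. R. de Pinho, Optimal control problems with mixed constraints. SIAM J. Control Optim. 48 (2010).

[5] Colonius, F., The maximum principle for relaxed hereditary differential systems with function space end condition. SIAM J. Control Optim. 20 (1982), pp. 695–712.

[6] Dmitruk, A. V., Variations of $v$-change of time in an optimal control problem with state and mixed constraints. Izv. Math. 87 (2023), pp. 726–767.

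[7] Dmitruk, A. V. and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707 (2022).

[8] Hestenes, M. R., Calculus of Variations and Optimal Control Theory. Wiley, New York, 1966.

[9] Neustadt, L. W., Optimization: A Theory of Necessary Conditions. Princeton University Press, 1976.

[10] Tröltzsch, F., Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints. SIAM J. Optim. 15 (2005).
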